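# A Complete Logic of Cognitive Attitudes under Belief Expansion and Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

We axiomatize the dynamic language of cognitive attitudes of de Lima, Lorini, Perrotin and Schwarzentruber, whose completeness theorem covers only its static part. Programs are built from private belief expansion and forgetting by sequence, choice and test, and we also allow iteration. Our system is sound and complete for the class of all belief base models, and one more axiom makes it so for the context of all states. In both cases satisfiability is NEXPTIME-complete, and PSPACE-complete without choice and iteration. For the class of all models, we extend completeness and NEXPTIME-completeness to a language expressing strong motivation and only believing. Finally, we show that model checking the dynamic language at a finite state of the context of all states is $\mathrm{P}^{\mathrm{NEXPTIME}}$-complete, and PSPACE-complete without choice and iteration.

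## Introduction

An agent who learns or forgets something may come to want different things. The two sides of this process are studied in epistemic logics (Fagin et al. 1995) and logics of preference (Liu 2011), and they meet in theories of rational agency (Cohen and Levesque 1990). The belief base semantics of Lorini (2018, 2020) offers a concrete way to connect them, since it computes an agent's accessibility relations from the formulas that she explicitly believes.

De Lima et al. (2024) use this semantics to interpret five attitudes: implicit belief, and the complete and realistic forms of attraction and repulsion. They also introduce programs that add formulas to a belief base or remove formulas from it. Their Theorem 2 axiomatizes the language without programs. Their Theorem 3 shows that model checking with programs is PSPACE-complete when each agent has a finite vocabulary. They give neither a proof system nor a satisfiability procedure for the language with programs.

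There are two obstacles. First, forgetting cannot be eliminated by reduction axioms, because its effect depends on explicit beliefs that a formula does not mention. Secondly, an update is executable only if its result belongs to the context, so two states may be connected by a long sequence of updates and by no short one.

In this paper we extend the completeness theorem to the language with programs, even when iteration is added. The main idea is that all states connected by the updates of a given formula share the unmentioned part of their belief bases. One axiom scheme suffices to reconstruct this shared part. We treat both the class $\mathbf M$ of all models and the context $\mathbf S$ of all states. For $\mathbf M$ we also axiomatize an extension that expresses strong motivation, a notion that de Lima et al. leave for future work. Table 1 lists the complexity results.

| Language | Satisfiability in $\mathbf M$ | Satisfiability in $\mathbf S$ | Model checking in $\mathbf S$ |
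|---|---|---|---|
| No choice or iteration | PSPACE | PSPACE | PSPACE |
| Choice, with or without iteration | NEXPTIME | NEXPTIME | $\mathrm{P}^{\mathrm{NEXPTIME}}$ |
| Boolean extension | NEXPTIME | not treated | not treated |

*Table 1: Each problem is complete for the class shown.*

**Related work.** Lorini (2020) proves completeness and PSPACE-completeness for the static logic of explicit and implicit belief, and introduces expansion and forgetting. We borrow his use of fresh atoms to turn abstract relations into belief bases. Lorini (2019) shows that $\mathbf M$ and $\mathbf S$ have the same validities in the purely epistemic language. Lorini and Rozplokhas (2025) axiomatize graded distributed belief over belief bases.

The closest dynamic result is that of de Lima, Lorini and Schwarzentruber (2023), who give reduction equivalences for always executable expansion in a language with only believing. Lorini, Perrotin and Schwarzentruber (2022) relate expansion to action models, and Lorini and Schwarzentruber (2021) study model checking for revision. Complete logics exist for forgetting and contraction on Kripke models (Fernández-Duque et al. 2015; Belardinelli and Zhang 2026), but we know of none for the removal of a formula in the belief base semantics. Our NEXPTIME result parallels that of Aucher and Schwarzentruber (2013) for action models with choice. We handle iteration as in the logic of propositional assignments (Balbiani, Herzig and Troquard 2013), using the fact that a program changes only finitely many bits.

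The proofs are collected in the appendix.

## Belief base semantics

We recall the semantics of de Lima et al. (2024), in a notation that treats its three relations uniformly.

### States

Fix a finite set $\mathit{Agt}=\{1,\dots,n\}$ of agents and a countably infinite set $\mathit{Atm}$ of atoms, which contains $\mathsf{good}_i$ and $\mathsf{bad}_i$ for each agent $i$. The language $\mathcal L_0$ of explicit belief is
$$\alpha::=p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\triangle_i\alpha .$$
We let $\alpha\to\beta$ abbreviate $\neg(\alpha\wedge\neg\beta)$ and $\bot$ abbreviate $\mathsf{good}_1\wedge\neg\mathsf{good}_1$.

**Definition 1 (State).** A state $S=((B_i)_{i\in\mathit{Agt}},V)$ consists of belief bases $B_i\subseteq\mathcal L_0$ and a valuation $V\subseteq\mathit{Atm}$. It is *finite* if all these sets are. We put $S\models p$ iff $p\in V$, and $S\models\triangle_i\alpha$ iff $\alpha\in B_i$. The connectives are classical, and $\mathbf S$ denotes the set of all states.

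Formulas $p$ and $\triangle_i\alpha$ are called *basic*. A state is thus an arbitrary truth assignment to the basic formulas. A *literal* $\ell$ is a basic formula or its negation, and $\bar\ell$ is its opposite. If $\ell$ is $\triangle_i\alpha$ or $\neg\triangle_i\alpha$, we call it a *belief literal* and write $S^\ell$ for the result of making $\ell$ true in $S$ and changing nothing else.

### Accessibility relations

An explicit belief can exclude a state, make it attractive, or make it repulsive. We record these effects by the *marks* $\mathsf{Mk}=\{e,a,r\}$.

**Definition 2 (Marks).** For $\beta\in\mathcal L_0$, let

- $e_i(\beta)=\neg\beta$;
- $a_i(\beta)=\alpha$ if $\beta$ is $\alpha\to\mathsf{good}_i$, and $a_i(\beta)=\bot$ otherwise;
- $r_i(\beta)=\alpha$ if $\beta$ is $\alpha\to\mathsf{bad}_i$, and $r_i(\beta)=\bot$ otherwise.

The marks that $B\subseteq\mathcal L_0$ puts on a state $T$ for agent $i$ are
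$$\mu_i(B,T)=\{m\in\mathsf{Mk}: T\models m_i(\beta)\text{ for some }\beta\in B\}.$$

At $S$, agent $i$ considers $T$ possible iff $e\notin\mu_i(B_i,T)$. She finds it attractive iff $a\in\mu_i(B_i,T)$, and repulsive iff $r\in\mu_i(B_i,T)$. These are the relations $\mathcal E_i$, $\mathcal A_i$ and $\mathcal R_i$ of de Lima et al. Note that
$$\mu_i(B\cup B',T)=\mu_i(B,T)\cup\mu_i(B',T).\tag{1}$$

A set $h\subseteq\mathsf{Mk}$ is *$i$-admissible at $T$* if either $e\in h$, or both of the following hold: $a\in h$ implies $T\models\mathsf{good}_i$, and $r\in h$ implies $T\models\mathsf{bad}_i$. Every set $\mu_i(B,T)$ is $i$-admissible at $T$.

### Models

**Definition 3 (Model).** The class $\mathbf M$ consists of the pairs $(S,U)$ with $S\in U\subseteq\mathbf S$. The set $U$ is called the *context*.

Validity and satisfiability *in $\mathbf S$* refer to the models $(S,\mathbf S)$, which represent maximal ignorance.

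## Language

Let $\mathcal J=\{e,a,r,ea,er\}$, where a string stands for the set of its marks. The language $\mathcal L^*$ is
$$\begin{aligned}
\varphi&::=\alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_i^J\varphi\mid[\pi]\varphi,\\
\pi&::={!\ell}\mid\pi;\pi\mid\pi\cup\pi\mid{?\varphi}\mid\pi^*,
\end{aligned}$$
where $\alpha\in\mathcal L_0$, $J\in\mathcal J$ and $\ell$ is a belief literal. The *updates* $!\triangle_i\alpha$ and $!\neg\triangle_i\alpha$ are expansion and forgetting, also written $+_i\alpha$ and $-_i\alpha$. We write $\langle\pi\rangle$ for $\neg[\pi]\neg$.

**Definition 4 (Satisfaction relation).** For $(S,U)\in\mathbf M$:

- $(S,U)\models\Box_i^J\varphi$ iff $(T,U)\models\varphi$ for all $T\in U$ with $\mu_i(B_i,T)\cap J=\emptyset$;
- $(S,U)\models[\pi]\varphi$ iff $(T,U)\models\varphi$ for all $T\in U$ to which $\pi$ leads from $S$.

The update $!\ell$ leads from $S$ to $S^\ell$ if $S^\ell\in U$, and nowhere otherwise. The test $?\varphi$ is the identity on the $\varphi$-states of $U$. The remaining constructs are composition, union and reflexive transitive closure.

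Implicit belief is $\Box_i\varphi=\Box_i^e\varphi$. Complete attraction to $\varphi$ is $\Box_i^a\neg\varphi$, and complete repulsion is $\Box_i^r\neg\varphi$. Their realistic versions are $\Box_i^{ea}\neg\varphi$ and $\Box_i^{er}\neg\varphi$. Up to this notation, the languages $\mathcal L$ and $\mathcal L_{\mathsf{dyn}}$ of de Lima et al. are the program-free and the iteration-free fragments of $\mathcal L^*$.

The following proposition rules out a completeness proof by reduction to $\mathcal L$.

**Proposition 1.** *For distinct atoms $p,q$, no formula of $\mathcal L$ is equivalent to $[-_1p]\Box_1q$ in $\mathbf S$, and hence none is equivalent to it in $\mathbf M$.*

## Axiomatics

Let $X$ be a finite set of formulas of the form $\triangle_i\alpha$. An *$X$-literal* is a member of $X$ or its negation. An *$X$-sequence* $\sigma$ is a finite, possibly empty, sequence of updates by $X$-literals, and $[\sigma]$ is the corresponding string of boxes.

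A *position* is a set $x\subseteq X$. For $b\in X$, put $x^b=x\cup\{b\}$ and $x^{\neg b}=x\setminus\{b\}$. We define
$$x_i=\{\alpha:\triangle_i\alpha\in x\},\qquad
\delta_x=\bigwedge_{b\in x}b\wedge\bigwedge_{b\in X\setminus x}\neg b,\qquad
\nu_i^J(x)=\bigwedge_{\beta\in x_i,\ m\in J}\neg m_i(\beta).$$
Thus $T\models\nu_i^J(x)$ iff $\mu_i(x_i,T)\cap J=\emptyset$.

**Definition 5.** The logic $\mathsf{LCA}^*$ has the propositional tautologies, modus ponens, and axiom K and necessitation for every $\Box_i^J$ and $[\pi]$. Its axioms for attitudes are
$$\begin{aligned}
&\triangle_i\beta\to\Box_i^m\neg m_i(\beta)\quad\text{for }m\in\mathsf{Mk} &&\textbf{(C1)}\\
&\Box_i^J\varphi\to\Box_i^{J'}\varphi\quad\text{for }J\subseteq J' &&\textbf{(C2)}\\
&\Box_i^{ea}\varphi\to\Box_i^e(\varphi\vee\mathsf{good}_i) &&\textbf{(C3)}\\
&\Box_i^{er}\varphi\to\Box_i^e(\varphi\vee\mathsf{bad}_i) &&\textbf{(C4)}
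\end{aligned}$$
Its principles for programs are
$$\begin{aligned}
&[\pi;\pi']\varphi\leftrightarrow[\pi][\pi']\varphi &&\textbf{(P1)}\\
&[\pi\cup\pi']\varphi\leftrightarrow([\pi]\varphi\wedge[\pi']\varphi) &&\textbf{(P2)}\\
&[?\psi]\varphi\leftrightarrow(\psi\to\varphi) &&\textbf{(P3)}\\
&[\pi^*]\varphi\to(\varphi\wedge[\pi][\pi^*]\varphi) &&\textbf{(P4)}\\
&\text{from }\chi\to(\varphi\wedge[\pi]\chi)\text{ infer }\chi\to[\pi^*]\varphi &&\textbf{(P5)}
\end{aligned}$$
Its axioms for updates are the following, for all $X$, all $x,y\subseteq X$ and all $X$-sequences $\sigma$:
$$\begin{aligned}
&[!\ell]\ell &&\textbf{(D1)}\\
&\lambda\to[!\ell]\lambda\quad\text{for literals }\lambda\neq\bar\ell &&\textbf{(D2)}\\
&(\ell\wedge\varphi)\to[!\ell]\varphi &&\textbf{(D3)}\\
&(\delta_x\wedge\varphi)\to[\sigma](\delta_y\to\langle!\ell\rangle\varphi)\quad\text{for }X\text{-literals }\ell\text{ with }y^\ell=x &&\textbf{(D4)}\\
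&(\delta_x\wedge\Box_i^J\varphi)\to[\sigma]\Box_i^J(\nu_i^J(x)\to\varphi) &&\textbf{(D5)}
\end{aligned}$$
The logic $\mathsf{LCA}^*_{\mathsf{tot}}$ has the additional axiom $\langle!\ell\rangle\top$.

Together with normality, **C1**–**C4** are the logic $\mathsf{LCA}$ of de Lima et al. in box notation. **P1**–**P5** are standard in dynamic logic (Harel, Kozen and Tiuryn 2000).

Two axioms deserve comment. **D4** says that an update which would restore the initial position is executable and restores the initial state. **D5** says that a state which avoids the marks in $J$ after some updates also avoided them before, unless a formula of $x_i$ was responsible. For example, if $\beta$ is the desire $\alpha\to\mathsf{good}_i$, then **D5** yields
$$(\triangle_i\beta\wedge\Box_i^a\neg\varphi)\to[-_i\beta]\,\Box_i^a\neg(\varphi\wedge\neg\alpha).$$
So an agent who is completely attracted to $\varphi$ and drops her desire for $\alpha$ remains completely attracted to $\varphi\wedge\neg\alpha$.

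**Theorem 1.** *Let $\varphi\in\mathcal L^*$.*

1. *$\varphi$ is valid in $\mathbf M$ iff it is a theorem of $\mathsf{LCA}^*$.*
2. *$\varphi$ is valid in $\mathbf S$ iff it is a theorem of $\mathsf{LCA}^*_{\mathsf{tot}}$.*
3. *If $\varphi$ is satisfiable in $\mathbf M$, it is satisfiable in a finite context of finite states.*

De Lima, Lorini and Schwarzentruber (2023) use a different convention for expansion: the actual state need not belong to the context, and an update always succeeds. Our result also covers this convention, applied to both kinds of update.

**Corollary 1.** *If models are arbitrary pairs $(S,U)$ with $S\in\mathbf S$ and $U\subseteq\mathbf S$, and $!\ell$ always leads from $S$ to $S^\ell$, then the valid formulas of $\mathcal L^*$ are exactly the theorems of $\mathsf{LCA}^*_{\mathsf{tot}}$.*

## Boolean extension

The five attitudes refer only to the absence of marks. Other notions also require their presence. Let $\mathcal L^+$ be obtained from $\mathcal L^*$ by replacing the operators $\Box_i^J$ with a universal modality $\forall$ and operators $\blacksquare_i^g$ for $g\subseteq\mathsf{Mk}$:

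- $(S,U)\models\forall\varphi$ iff $\varphi$ holds throughout $U$;
- $(S,U)\models\blacksquare_i^g\varphi$ iff $\varphi$ holds at all $T\in U$ with $\mu_i(B_i,T)=g$.

This language defines a box for each Boolean combination of $\mathcal E_i$, $\mathcal A_i$ and $\mathcal R_i$. In particular, $\Box_i^J\varphi$ is $\bigwedge_{g\cap J=\emptyset}\blacksquare_i^g\varphi$. Strong motivation by $\varphi$ requires all $\varphi$-states to be attractive and none to be repulsive. Strong motivation and only believing are expressed, respectively, by
$$\bigwedge_{g\,:\,a\notin g\text{ or }r\in g}\blacksquare_i^g\neg\varphi
\qquad\text{and}\qquad
\Box_i\varphi\wedge\bigwedge_{g\,:\,e\in g}\blacksquare_i^g\neg\varphi .$$

For $h,g\subseteq\mathsf{Mk}$ and $x\subseteq X$, let $\kappa_i(h,x,g)$ be a formula true at $T$ iff $h$ is $i$-admissible at $T$ and $h\cup\mu_i(x_i,T)=g$. We take it to be a Boolean combination of $\mathsf{good}_i$, $\mathsf{bad}_i$ and the formulas $m_i(\beta)$ for $\beta\in x_i$.

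**Definition 6.** The logic $\mathsf{LCA}^+$ has propositional logic, K and necessitation for all boxes, S5 for $\forall$, **P1**–**P5**, **D1**–**D4**, and
$$\begin{aligned}
&\forall\varphi\to[!\ell]\varphi &&\textbf{(B1)}\\
&\forall\varphi\leftrightarrow\bigwedge_g\blacksquare_i^g\varphi &&\textbf{(B2)}\\
&\Big(\delta_x\wedge\bigwedge_h\langle\sigma_h\rangle(\delta_{y_h}\wedge\blacksquare_i^{g_h}\varphi_h)\Big)\to
\blacksquare_i^g\bigvee_h\Big(\kappa_i(h,x,g)\wedge\big(\kappa_i(h,y_h,g_h)\to\varphi_h\big)\Big) &&\textbf{(B3)}
\end{aligned}$$
In **B3**, $h$ ranges over the eight subsets of $\mathsf{Mk}$, the $\sigma_h$ are $X$-sequences, and $x,y_h\subseteq X$.

Axiom **B3** takes the place of **D5**. It distinguishes cases according to the set $h$ of marks contributed by the beliefs outside $X$.

**Theorem 2.** *A formula of $\mathcal L^+$ is valid in $\mathbf M$ iff it is a theorem of $\mathsf{LCA}^+$. If it is satisfiable in $\mathbf M$, it is satisfiable in a finite context of finite states.*

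## Satisfiability checking

We call a formula of $\mathcal L^*$ *straight-line* if it contains neither choice nor iteration. Choice raises the complexity from PSPACE to NEXPTIME, and iteration raises it no further.

**Theorem 3.**

1. *For $\mathcal L_{\mathsf{dyn}}$ and $\mathcal L^*$, satisfiability in $\mathbf M$ and satisfiability in $\mathbf S$ are NEXPTIME-complete. Hardness holds for one agent, without tests, and with unnested implicit belief as the only operator $\Box_i^J$.*
2. *For $\mathcal L^+$, satisfiability in $\mathbf M$ is NEXPTIME-complete.*
3. *For straight-line formulas, and for $\mathcal L$, satisfiability in $\mathbf M$ and satisfiability in $\mathbf S$ are PSPACE-complete.*

## Model checking

De Lima et al. check formulas in contexts whose belief bases are drawn from finite vocabularies. We consider the unrestricted vocabulary. *Model checking in $\mathbf S$* asks, given a finite state $S_0$ and a formula $\varphi_0$, whether $(S_0,\mathbf S)\models\varphi_0$.

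**Theorem 4.** *Model checking in $\mathbf S$ is $\mathrm{P}^{\mathrm{NEXPTIME}}$-complete for $\mathcal L_{\mathsf{dyn}}$ and for $\mathcal L^*$, already with one agent. It is PSPACE-complete for straight-line formulas.*

Hence a polynomial-time reduction to TQBF still exists for straight-line formulas. None exists for all of $\mathcal L_{\mathsf{dyn}}$ unless PSPACE = NEXPTIME.

## Conclusion

We have extended the completeness theorem for cognitive attitudes to regular programs over expansion and forgetting, and determined the complexity of the resulting logics. Over $\mathbf M$, the method also handles strong motivation and only believing.

Our results do not cover belief revision. Revision can remove formulas that a program does not mention, so the unmentioned part of a belief base is no longer invariant. We also leave open the logic of $\mathcal L^+$ in the context $\mathbf S$.

## References

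- Aucher, G.; and Schwarzentruber, F. 2013. On the complexity of dynamic epistemic logic. *TARK*.
- Balbiani, P.; Herzig, A.; and Troquard, N. 2013. Dynamic logic of propositional assignments: a well-behaved variant of PDL. *LICS*.
- Belardinelli, G.; and Zhang, S. 2026. Belief contraction in dynamic epistemic logic. arXiv:2606.31861.
- Blackburn, P.; de Rijke, M.; and Venema, Y. 2001. *Modal Logic*. Cambridge University Press.
- Cohen, P.; and Levesque, H. 1990. Intention is choice with commitment. *Artificial Intelligence* 42.
- de Lima, T.; Lorini, E.; Perrotin, E.; and Schwarzentruber, F. 2024. A computationally grounded framework for cognitive attitudes (extended version). arXiv:2412.14073.
- de Lima, T.; Lorini, E.; and Schwarzentruber, F. 2023. Base-based model checking for multi-agent only believing. arXiv:2307.14893.
- Fagin, R.; Halpern, J.; Moses, Y.; and Vardi, M. 1995. *Reasoning about Knowledge*. MIT Press.
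- Fernández-Duque, D.; et al. 2015. Forgetting complex propositions. arXiv:1507.01111.
- Gargov, G.; and Passy, S. 1990. A note on Boolean modal logic. In *Mathematical Logic*. Plenum Press.
- Harel, D.; Kozen, D.; and Tiuryn, J. 2000. *Dynamic Logic*. MIT Press.
- Hemachandra, L. 1989. The strong exponential hierarchy collapses. *Journal of Computer and System Sciences* 39.
- Ladner, R. 1977. The computational complexity of provability in systems of modal propositional logic. *SIAM Journal on Computing* 6.
- Liu, F. 2011. *Reasoning about Preference Dynamics*. Springer.
- Lorini, E. 2018. In praise of belief bases: doing epistemic logic without possible worlds. *AAAI*.
- Lorini, E. 2019. Exploiting belief bases for building rich epistemic structures. arXiv:1907.09114.
- Lorini, E. 2020. Rethinking epistemic logic with belief bases. *Artificial Intelligence* 282.
- Lorini, E.; Perrotin, E.; and Schwarzentruber, F. 2022. Epistemic actions: comparing multi-agent belief bases with action models. *KR*.
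- Lorini, E.; and Rozplokhas, D. 2025. Graded distributed belief. arXiv:2511.22381.
- Lorini, E.; and Schwarzentruber, F. 2021. Multi-agent belief base revision. *IJCAI*.
- Papadimitriou, C.; and Yannakakis, M. 1986. A note on succinct representations of graphs. *Information and Control* 71.

## Appendix: Proofs

### Proof of Proposition 1

Let $\chi\in\mathcal L$, and let $z$ be an atom not occurring in $\chi$. Consider two states that differ only in agent 1's base, which is respectively
$$\{p,\ q\wedge(z\vee\neg z)\}\qquad\text{and}\qquad\{p,\ (p\to q)\wedge(z\vee\neg z)\}.$$
Both bases put $e$ on exactly the states falsifying $p\wedge q$, and they put no other marks. So the two states agree in $\mathbf S$ on all formulas $\Box_i^J\psi$. They also agree on all basic formulas not containing $z$, and hence on $\chi$. Only the first satisfies $[-_1p]\Box_1q$. ∎

### Proof of Theorem 1

We first check soundness. We then introduce finite structures called skeletons and turn them into models. Finally, we extract a skeleton from the canonical model.

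#### Soundness

**C1** and **C2** follow from the definitions, and **C3** and **C4** from admissibility. The program axioms and **D1**–**D3** are immediate. All rules preserve truth throughout a context.

Suppose $S\models\delta_x$, and let an $X$-sequence lead from $S$ to $S'$. The two states agree on all basic formulas outside $X$. If $S'\models\delta_y$ and $y^\ell=x$, then $(S')^\ell=S\in U$. This gives **D4**.

Moreover, $B_i\subseteq B_i'\cup x_i$. By (1), if $\mu_i(B_i',T)\cap J=\emptyset$ and $T\models\nu_i^J(x)$, then $\mu_i(B_i,T)\cap J=\emptyset$. This gives **D5**. In $\mathbf S$ every update is executable.

#### Skeletons

Fix a formula $\varphi_0$ of length $N$. Let $X$ consist of all $\triangle_i\alpha$ such that $\triangle_i\alpha$, $+_i\alpha$ or $-_i\alpha$ occurs anywhere in $\varphi_0$, including inside another explicit belief or update. Let $Q$ consist of the atoms of $\varphi_0$ and all $\mathsf{good}_i,\mathsf{bad}_i$. Then $|X|\le N$. For $\triangle_i\beta\in X$, each $m_i(\beta)$ is a Boolean combination of members of $X\cup Q$. Hence $\mu_i(x_i,t)$ and admissibility at $t$ make sense for any truth assignment $t$ to $X\cup Q$.

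Formulas tested in $\pi$ count as subformulas of $[\pi]\psi$. The *depth* of a formula is its maximal nesting of operators $\Box_i^J$.

**Definition 7 (Skeleton).** A skeleton has a finite set of *nodes*. Each node $c$ has a nonempty set $P_c\subseteq2^X$ and a valuation $V_c\subseteq Q$. A *point* is a pair $(c,x)$ with $x\in P_c$, and it makes true exactly the members $x\cup V_c$ of $X\cup Q$. For each agent $i$, node $c$ and point $t$, the skeleton specifies a set $h_i(c,t)\subseteq\mathsf{Mk}$ that is $i$-admissible at $t$.

Subformulas of $\varphi_0$ are evaluated with the points in place of the context. At $(c,x)$, agent $i$ puts the marks $h_i(c,t)\cup\mu_i(x_i,t)$ on $t$. The update $!\ell$ leads from $(c,x)$ to $(c,x^\ell)$ if this is a point, and nowhere otherwise.

A skeleton is *full* if $P_c=2^X$ for all $c$. Draw an edge from $c$ to $d$ whenever $h_i(c,(d,y))\ne\mathsf{Mk}$ for some $i$ and $y$. The skeleton is *acyclic* if this directed graph has no cycles or loops.

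**Lemma 1.** *Suppose $\varphi_0$ holds at a point of a skeleton.*

1. *If $\varphi_0$ is in $\mathcal L^*$ or $\mathcal L^+$, it is satisfiable in a finite context of finite states.*
2. *If $\varphi_0\in\mathcal L^*$ and the skeleton is full and acyclic, then $\varphi_0$ is satisfiable in $\mathbf S$.*

*Proof.* For $\gamma\in\mathcal L_0$ put
$$\gamma_i^e=\neg\gamma\wedge\neg\gamma,\qquad\gamma_i^a=\gamma\to\mathsf{good}_i,\qquad\gamma_i^r=\gamma\to\mathsf{bad}_i .$$
The repetition ensures that $\gamma_i^e$ is not an implication. If $T\not\models\gamma$, then $\gamma_i^m$ puts no mark on $T$ for $i$. If $T\models\gamma$, it puts $m$. The only other mark it can put is $e$, when $m=a$ and $T\not\models\mathsf{good}_i$, or when $m=r$ and $T\not\models\mathsf{bad}_i$. This proves the following fact.

(★) Let $H$ be a set of formulas of the form $\gamma_i^m$, and let $h=\{m:\gamma_i^m\in H\text{ for some }\gamma\text{ true at }T\}$. If $h$ is $i$-admissible at $T$, then $\mu_i(H,T)=h$.

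Choose distinct atoms $z_c\notin Q$. Below we define sets $H_{c,i}$ all of whose members contain an atom outside $Q$. Let $S_{(c,x)}$ be the state with valuation $V_c\cup\{z_c\}$ and bases $x_i\cup H_{c,i}$, and let $U=\{S_t:t\text{ is a point}\}$.

No $\triangle_i\beta$ with $\beta\in H_{c,i}$ belongs to $X$. Therefore $t\mapsto S_t$ is injective, and $S_t$ agrees with $t$ on $X\cup Q$. For an $X$-literal $\ell$, the state $(S_{(c,x)})^\ell$ equals $S_{(c,x^\ell)}$ if $x^\ell\in P_c$, and lies outside $U$ otherwise. Suppose in addition that
$$\mu_i(H_{c,i},S_t)=h_i(c,t)\quad\text{for all }i,c,t.\tag{2}$$
By (1), the bijection $t\mapsto S_t$ then also preserves marks. So $t$ and $(S_t,U)$ satisfy the same subformulas of $\varphi_0$.

For item 1, let
$$H_{c,i}=\{(z_d\wedge\delta_y)_i^m:(d,y)\text{ is a point and }m\in h_i(c,(d,y))\}.$$
Within $U$, the formula $z_d\wedge\delta_y$ holds exactly at $S_{(d,y)}$. So (★) gives (2), and all sets involved are finite.

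For item 2, we define $H_{c,i}$ by recursion along the acyclic graph, treating the successors of $c$ first. The finite set $F_{c,i}^m=\{S_t:m\notin h_i(c,t)\}$ is then already defined. Let
$$H_{c,i}=\{\gamma_i^m: m\in\mathsf{Mk},\ \gamma\text{ contains }z_c\text{ and is false throughout }F_{c,i}^m\}.$$
A state $T\in\mathbf S$ satisfies such a $\gamma$ iff $T\notin F_{c,i}^m$. Indeed, if $T\notin F_{c,i}^m$, choose for each member of that set a literal false there and true at $T$, and conjoin these literals with $z_c\vee\neg z_c$.

Thus (★) gives (2). It also gives $\mu_i(H_{c,i},T)=\mathsf{Mk}$ for every $T\notin U$. Since every $J\in\mathcal J$ is nonempty, no $\Box_i^J$ evaluated at a state of $U$ inspects a state outside $U$. By fullness, no update by an $X$-literal leaves $U$. So $(S_t,U)$ and $(S_t,\mathbf S)$ agree on the subformulas of $\varphi_0$. ∎

#### The canonical model

We work with the maximal consistent sets (MCSs) of $\mathsf{LCA}^*$ or of $\mathsf{LCA}^*_{\mathsf{tot}}$, and use the standard facts about canonical relations of normal modalities (Blackburn, de Rijke and Venema 2001, Chapter 4). Let $\to_\ell$ and $R_i^J$ be the canonical relations of $[!\ell]$ and $\Box_i^J$. An MCS $w$ is regarded as a truth assignment through membership, and $x(w)=w\cap X$ is its position. Write $w\rightsquigarrow v$ if $v$ is reachable from $w$ by zero or more steps $\to_\ell$ with $X$-literals $\ell$.

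**Lemma 2.** *The relation $\rightsquigarrow$ is an equivalence. Call its classes clusters, and let $C(w)$ be the cluster of $w$.*

1. *The members of a cluster contain the same atoms and have pairwise distinct positions.*
2. *For an $X$-literal $\ell$, we have $w\to_\ell v$ iff $v\in C(w)$ and $x(v)=x(w)^\ell$.*
3. *In $\mathsf{LCA}^*_{\mathsf{tot}}$, every position occurs in every cluster.*

*Proof.* We use two facts.

(a) If $w\to_\ell v$, then $x(v)=x(w)^\ell$, and $w,v$ contain the same atoms. This follows from **D1** and **D2**.

(b) If $w\rightsquigarrow v$ and $x(v)^\ell=x(w)$, then $v\to_\ell w$. Indeed, **D4** gives $\langle!\ell\rangle\varphi\in v$ for every $\varphi\in w$.

Suppose $w\to_\ell v$, and let $\ell'$ be whichever of $\ell,\bar\ell$ belongs to $w$. By (a), $x(v)^{\ell'}=x(w)$, so $v\to_{\ell'}w$ by (b). Hence $\rightsquigarrow$ is symmetric, and so an equivalence. Item 2 now follows from (a) and (b).

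Suppose $v\in C(w)$ and $x(v)=x(w)$. If $X$ is empty, then $v=w$ trivially. Otherwise take an $X$-literal $\ell\in w$. Item 2 gives $w\to_\ell v$, and **D3** gives $w\subseteq v$, so $w=v$. Together with (a), this proves item 1. Item 3 follows from (a) and the axiom $\langle!\ell\rangle\top$. ∎

For a program $\pi$ occurring in $\varphi_0$, define $\to_\pi$ from the relations $\to_\ell$ by composition, union and reflexive transitive closure. A test $?\chi$ is the identity on the MCSs containing $\chi$. All these relations stay within clusters.

**Lemma 3.** *For every formula $\psi$ and MCS $w$, we have $[\pi]\psi\in w$ iff $\psi\in v$ for all $v$ with $w\to_\pi v$.*

*Proof.* We use induction on $\pi$, for all $\psi$ and $w$ at once. The case of an update is standard, and **P1**–**P3** handle sequence, choice and test.

For $\pi^*$, let $\chi=\bigwedge_{0\le k\le2^{|X|}}[\pi]^k\psi$. A cluster has at most $2^{|X|}$ members. So by the induction hypothesis, $\chi\in w$ iff $\psi\in v$ for all $v$ with $w\to_{\pi^*}v$. It follows that $\chi\to(\psi\wedge[\pi]\chi)$ belongs to every MCS, and is therefore a theorem. By **P5**, so is $\chi\to[\pi^*]\psi$. The converse implication follows from **P4** and normality. ∎

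The next lemma provides, for each witness, one set of marks that works for a whole cluster.

**Lemma 4.** *If $wR_i^Jv$, there is a set $h$, $i$-admissible at $v$, such that:*

1. *$\big(h\cup\mu_i(x(w)_i,v)\big)\cap J=\emptyset$;*
2. *for all $w'\in C(w)$ and $J'\in\mathcal J$, if $\big(h\cup\mu_i(x(w')_i,v)\big)\cap J'=\emptyset$, then $w'R_i^{J'}v$.*

*Proof.* If $e\notin J$, let $h=\mathsf{Mk}\setminus J$. If $e\in J$, let $h\subseteq\{a,r\}$ contain $a$ iff $a\notin J$ and $\mathsf{good}_i\in v$, and contain $r$ iff $r\notin J$ and $\mathsf{bad}_i\in v$. In both cases $h$ is admissible and disjoint from $J$. By **C1** and **C2**, $\nu_i^J(x(w))\in v$. This proves item 1.

We claim that $wR_i^{J'}v$ whenever $J'\cap h=\emptyset$. If $J'\subseteq J$, this follows from **C2**. Otherwise $e\in J$, and $J'$ contains $a$ or $r$ outside $J\cup h$. Suppose it is $a$. Then $\mathsf{good}_i\notin v$ and $J'\subseteq\{e,a\}$. Now **C2** gives $wR_i^ev$, then **C3** gives $wR_i^{ea}v$, and **C2** gives $wR_i^{J'}v$. The case of $r$ is the same, with **C4**.

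For item 2, take $w'$ and $J'$ as stated, and let $\Box_i^{J'}\varphi\in w'$. By Lemma 2, some $X$-sequence leads from $w'$ to $w$. So **D5** gives
$$\Box_i^{J'}\big(\nu_i^{J'}(x(w'))\to\varphi\big)\in w .$$
By the claim, the implication under the box belongs to $v$. Its antecedent belongs to $v$ by hypothesis. Hence $\varphi\in v$. ∎

**Lemma 5.** *If $\varphi_0$ is consistent, it holds at a point of an acyclic skeleton with $2^{O(N^2)}$ points. For $\mathsf{LCA}^*_{\mathsf{tot}}$, the skeleton is full.*

*Proof.* We build a tree whose nodes $c$ carry a cluster $C_c$ and a level. The set $P_c$ consists of the positions in $C_c$, and $V_c$ consists of the atoms of $Q$ that its members contain. The root carries the cluster of an MCS containing $\varphi_0$, and its level is the depth of $\varphi_0$.

Let $c$ have level $k>0$. For each $w\in C_c$ and each subformula $\Box_i^J\psi$ of $\varphi_0$ that is not in $w$, choose $v$ with $wR_i^Jv$ and $\psi\notin v$. Create a new child $d$ of level $k-1$ with $C_d=C(v)$, and let $h_i(c,(d,x(v)))$ be the set given by Lemma 4. All values of the functions $h_i$ not specified in this way are $\mathsf{Mk}$.

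The skeleton is acyclic and has height at most $N$. Each node has at most $N2^N$ children and $2^N$ points. Lemma 2 gives fullness for $\mathsf{LCA}^*_{\mathsf{tot}}$.

We show by induction on subformulas $\theta$ of $\varphi_0$ that, for each node $c$ whose level is at least the depth of $\theta$ and each $w\in C_c$,
$$(c,x(w))\models\theta\quad\text{iff}\quad\theta\in w .$$
The basic and Boolean cases are immediate.

Let $\theta=[\pi]\psi$. By Lemma 2 and the induction hypothesis for the tests, the relation of $\pi$ on the points of $c$ corresponds to $\to_\pi$ on $C_c$. Lemma 3 and the hypothesis for $\psi$ conclude this case.

Let $\theta=\Box_i^J\psi$. If $\theta\notin w$, the point chosen for $(w,\theta)$ refutes $\theta$, by Lemma 4(1) and the induction hypothesis. Suppose $\theta\in w$, and let $t$ be a point on which agent $i$ at $(c,x(w))$ puts no mark of $J$. Then $h_i(c,t)\neq\mathsf{Mk}$. So $t=(d,x(v))$ is a witness chosen for agent $i$ and some member of $C_c$. Lemma 4(2) gives $wR_i^Jv$. Hence $\psi\in v$, and $t\models\psi$ by the induction hypothesis. ∎

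Lemmas 1 and 5 show that every consistent formula is satisfiable in the appropriate models. With soundness, this proves items 1 and 2 of Theorem 1. A formula satisfiable in $\mathbf M$ is $\mathsf{LCA}^*$-consistent, so the same lemmas give item 3. ∎

### Proof of Corollary 1

The soundness argument used $S\in U$ only to ensure that the last update in **D4** is executable. It therefore applies when all updates succeed. Conversely, the two conventions agree on the models $(S,\mathbf S)$, so Theorem 1(2) gives completeness. ∎

### Proof of Theorem 2

#### Soundness

Only **B3** needs an argument. Let $(S,U)$ satisfy its antecedent, and put $H=B_i\setminus x_i$. Take $T\in U$ with $\mu_i(B_i,T)=g$, and let $h=\mu_i(H,T)$. By (1), $T\models\kappa_i(h,x,g)$.

In the state reached by $\sigma_h$, agent $i$ has the base $H\cup(y_h)_i$. If $T\models\kappa_i(h,y_h,g_h)$, this base puts exactly $g_h$ on $T$, and so $(T,U)\models\varphi_h$. Thus the disjunct for $h$ holds at $T$.

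#### Completeness

Let $\varphi_0$ be $\mathsf{LCA}^+$-consistent, and define $X$ and $Q$ as before. Apart from Lemma 2(3), Lemmas 2 and 3 use only principles present in $\mathsf{LCA}^+$, so they remain available.

Let $R_i^g$ be the canonical relation of $\blacksquare_i^g$. Let $W$ be the class, under the canonical equivalence of $\forall$, of an MCS containing $\varphi_0$. By **B1** and **B2**, $W$ is a union of clusters and is closed under each $R_i^g$.

Moreover, for all $i$ and all $w,v\in W$, there is some $g$ with $wR_i^gv$. Otherwise, choose for each $g$ a formula $\psi_g\notin v$ with $\blacksquare_i^g\psi_g\in w$. Then **B2** gives $\forall\bigvee_g\psi_g\in w$, a contradiction.

Let $\Sigma$ consist of $X\cup Q$ and the subformulas of $\varphi_0$. The *type* of $v$ is $v\cap\Sigma$. For a cluster $C$, call $h$ *$i$-safe for $(C,v)$* if it is $i$-admissible at $v$ and, for all $w'\in C$,
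$$\blacksquare_i^{g'}\psi\in w'\cap\Sigma\ \text{ and }\ g'=h\cup\mu_i(x(w')_i,v)\quad\text{imply}\quad\psi\in v .$$
This property depends on $v$ only through its type.

**Lemma 6.** *If $wR_i^gv$, then some $h$ that is $i$-safe for $(C(w),v)$ satisfies $h\cup\mu_i(x(w)_i,v)=g$.*

*Proof.* We instantiate **B3** with $x=x(w)$. For each $h$ that is admissible at $v$ but not safe, choose $w'$, $g'$ and $\psi$ violating safety. Let $\sigma_h$ lead from $w$ to $w'$, and put $y_h=x(w')$, $g_h=g'$ and $\varphi_h=\psi$. For every other $h$, let $\sigma_h$ be empty, $y_h=x$, $g_h=g$ and $\varphi_h=\top$.

The antecedent belongs to $w$, so the disjunct for some $h$ belongs to $v$. Its first conjunct says that $h$ is admissible at $v$ and satisfies the required equation. If $h$ were not safe, we would have $\kappa_i(h,y_h,g_h)\in v$ and $\varphi_h\notin v$, contrary to the second conjunct. ∎

In particular, an $i$-safe set exists for every cluster $C\subseteq W$ and every $v\in W$.

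We now use copying, a device from Boolean modal logic (Gargov and Passy 1990). For each type realized in $W$, select a cluster in $W$ that contains an MCS of that type. The nodes are the pairs $(C,h)$ with $C$ selected and $h\subseteq\mathsf{Mk}$. They take their positions and valuation from $C$.

Consider a node $c$ with cluster $C$, and a point $t=((C',h),x(v))$ with $v\in C'$. Let $h_i(c,t)=h$ if $h$ is $i$-safe for $(C,v)$. Otherwise let it be any $i$-safe set for $(C,v)$.

We show by induction that a subformula $\theta$ of $\varphi_0$ holds at a point $(c,x(w))$ representing $w$ iff $\theta\in w$. The basic, Boolean and program cases are as in Lemma 5. The case of $\forall$ holds because all points represent members of $W$ and all types of $W$ are represented.

Let $\theta=\blacksquare_i^g\psi$. If $\theta\in w$, safety and the induction hypothesis make $\theta$ true. If $\theta\notin w$, choose $v$ with $wR_i^gv$ and $\psi\notin v$, and take $h$ from Lemma 6. Let $v'$ have the type of $v$ and lie in a selected cluster $C'$. For $t=((C',h),x(v'))$ we have $h_i(c,t)=h$. So $t$ receives exactly the marks $g$, and it falsifies $\psi$.

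Thus $\varphi_0$ holds in a skeleton with at most $8\cdot2^{|\Sigma|+|X|}$ points. Lemma 1(1) completes the proof. ∎

### Proof of Theorem 3

#### Membership in NEXPTIME

By soundness, a satisfiable formula is consistent in the corresponding logic. Lemma 5 and the proof of Theorem 2 then give a skeleton with $2^{O(N^2)}$ points, which is full and acyclic in the case of $\mathbf S$. Lemma 1 gives the converse. It therefore suffices to guess such a skeleton and evaluate the formula. Evaluation takes time polynomial in $N$ and the size of the skeleton, with transitive closure used for iteration.

#### NEXPTIME-hardness

We use *succinct 3-colouring*, which is NEXPTIME-complete (Papadimitriou and Yannakakis 1986). The input is a Boolean circuit $G$ with $2k$ inputs. The question is whether some $f:\{0,1\}^k\to\{1,2,3\}$ has $f(u)\ne f(v)$ whenever $G(u,v)=1$.

We use agent 1 only and omit the index. Take fresh atoms $p_1,\dots,p_k,q_1,q_2,q_3$. A *flag* is a formula $\triangle(z\vee\neg z)$ with its own fresh atom $z$. Changing a flag does not change which states are considered possible.

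Take flags $b_1,\dots,b_k$, and one further flag for each gate of $G$. Let $Y$ list all these flags and all $\triangle p_j,\triangle\neg p_j$. For a sublist $Z$ of $Y$, let $\mathsf{any}(Z)$ be the composition, in order, of the programs $(!b\cup{!\neg b})$ for $b\in Z$. Let $\mathsf{pick}$ be the composition, for $j=1,\dots,k$, of
$$(+p_j\,;-\neg p_j)\cup(-p_j\,;+\neg p_j).$$

Let $\eta$ be a Boolean formula of polynomial size saying that the gate flags describe an accepting computation of $G$ on the inputs $b_1,\dots,b_k,\triangle p_1,\dots,\triangle p_k$. Define
$$\begin{aligned}
\mathsf{edge}&=\langle\mathsf{any}(\text{gate flags})\rangle\eta,\\
\mathsf{full}&=[\mathsf{any}(Y)]\bigwedge_{b\in Y}(\langle!b\rangle\top\wedge\langle!\neg b\rangle\top),\\
\mathsf{col}&=\mathsf{full}\wedge[\mathsf{pick};\mathsf{any}(b_1,\dots,b_k)]\Big(\bigwedge_j(b_j\leftrightarrow\triangle p_j)\to\bigvee_{s=1}^3\big(\Box q_s\wedge[\mathsf{pick}](\mathsf{edge}\to\neg\Box q_s)\big)\Big).
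\end{aligned}$$

Suppose $(S,U)\models\mathsf{full}$. Let $Z_j$ be the set of states that differ from $S$ at most on the first $j$ members of $Y$. We have $Z_0\subseteq U$. If $Z_j\subseteq U$, then $\mathsf{any}(Y)$ reaches every member of $Z_j$ by a path inside $Z_j$, so $\mathsf{full}$ gives $Z_{j+1}\subseteq U$. Hence $Z_{|Y|}\subseteq U$, and every update met in evaluating $\mathsf{col}$ is executable.

Say that a state of $Z_{|Y|}$ has *address* $u\in\{0,1\}^k$ if, among the formulas $p_j$ and $\neg p_j$, its base contains exactly those true under $u$. The program $\mathsf{pick}$ chooses an arbitrary address and keeps the flags. The set $L(u)=\{s:\Box q_s\text{ holds}\}$ is the same at all states with address $u$. So the second conjunct of $\mathsf{col}$ says exactly that
$$\text{for every }u\text{ there is }s\in L(u)\text{ such that }s\notin L(v)\text{ whenever }G(u,v)=1.\tag{3}$$
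Choosing such an $s$ as $f(u)$ gives a colouring, since $G(u,v)=1$ implies $f(u)\notin L(v)$, whereas $f(v)\in L(v)$.

Conversely, let $f$ be a colouring, and let $\chi_u$ be the conjunction of the literals over $p_1,\dots,p_k$ true under $u$. Take the context $\mathbf S$, the base $\{\chi_u\to q_{f(u)}:u\in\{0,1\}^k\}$, and any valuation. Then $\mathsf{full}$ holds and $L(u)=\{f(u)\}$, so (3) holds.

Thus satisfiability in $\mathbf M$ implies colourability, which implies satisfiability in $\mathbf S$ and hence in $\mathbf M$. This proves hardness in item 1. It also proves hardness in item 2, since each $\Box q_s$ has a definition of constant size in $\mathcal L^+$.

#### Straight-line formulas

A formula built from atoms, connectives and $\Box_1$ is satisfiable in $\mathbf S$ iff it is satisfiable in a Kripke model (Lorini 2019, Theorem 14). Every context yields a Kripke model, so the same holds for $\mathbf M$. Kripke satisfiability is PSPACE-hard (Ladner 1977), which gives the lower bounds.

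For the upper bounds, use **P1** and **P3** to rewrite the input, with linear growth, into a formula $\varphi_0$ whose programs are single updates. Define $N$, $X$ and $Q$ from $\varphi_0$.

The nondeterministic procedure $\mathrm{Sat}(\Phi,V,x)$ takes a set $\Phi$ of subformulas of $\varphi_0$ and their negations, a valuation $V\subseteq Q$ and a position $x$. Let $\Delta$ be the set of subformulas $\Box_i^J\psi$ of members of $\Phi$.

1. Guess $P\subseteq2^X$ with $x\in P$ and $|P|\le2N^2+1$. Guess a table of truth values indexed by $P\times\Delta$.
2. Evaluate each member of $\Phi$ at $x$ from the top down, and reject if one is false. At a position $y$, read basic formulas from $y\cup V$ and members of $\Delta$ from the table. For $[!\ell]\psi$, evaluate $\psi$ at $y^\ell$ if $y^\ell\in P$. If $y^\ell\notin P$, the version for $\mathbf M$ counts the box as true, and the version for $\mathbf S$ rejects.
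3. For each false entry $(y,\Box_i^J\psi)$, guess $V'\subseteq Q$, $x'\subseteq X$ and a set $h$ that is $i$-admissible at the assignment $t=x'\cup V'$. Write $g(y')=h\cup\mu_i(y'_i,t)$. Reject unless $g(y)\cap J=\emptyset$, and call $\mathrm{Sat}(\Phi',V',x')$ with
$$\Phi'=\{\neg\psi\}\cup\{\psi':\text{some entry }(y',\Box_i^{J'}\psi')\text{ is true and }g(y')\cap J'=\emptyset\}.$$
4. Accept if all calls accept.

The depth of $\Phi$ decreases at each call, so the procedure uses polynomial space. We prove correctness by induction on this depth.

Suppose $\Phi$ holds at a point $(c,x)$ with $V_c=V$, in a skeleton that is full in the case of $\mathbf S$. Let $P$ consist of the positions of $P_c$ visited by the top-down evaluation of $\Phi$. There are at most $2N$ formulas, each with at most $N$ occurrences of updates, and each occurrence contributes at most one position. So $P$ meets the size bound. Guess the actual truth values. For each false entry, take an actual witness $t$ and $h=h_i(c,t)$. Then $\Phi'$ holds at $t$, so all calls can accept.

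Conversely, suppose the procedure accepts. By induction, each call supplies an acyclic skeleton, full in the case of $\mathbf S$, with a point $t$ that has the guessed valuation and position and satisfies $\Phi'$. Take their disjoint union and add a node $c$ with valuation $V$. Put $P_c=P$ for $\mathbf M$, and $P_c=2^X$ for $\mathbf S$. For each call, let $h_i(c,t)$ be the guessed set. Give all other new values of the functions $h_i$ the value $\mathsf{Mk}$.

The result is acyclic, and truth at the old points is unchanged. Every false entry has a witness, and every true entry holds by the definition of the sets $\Phi'$. So the table is correct, and step 2 shows that $\Phi$ holds at $(c,x)$.

By soundness and Lemmas 1 and 5, guessing $V$ and $x$ and calling $\mathrm{Sat}(\{\varphi_0\},V,x)$ decides satisfiability. Savitch's theorem gives membership in PSPACE. ∎

### Proof of Theorem 4

#### Upper bounds

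Let $S_0=((B_i)_i,V_0)$. Add to $X$ all $\triangle_i\beta$ with $\beta\in B_i$. The states reachable from $S_0$ by $X$-sequences are the states $S_x=((x_i)_i,V_0)$ for $x\subseteq X$. By the definition of $\nu_i^J$,
$$(S_x,\mathbf S)\not\models\Box_i^J\psi\quad\text{iff}\quad\nu_i^J(x)\wedge\neg\psi\text{ is satisfiable in }\mathbf S.\tag{4}$$
The formula on the right has polynomial length. For straight-line $\varphi_0$, top-down evaluation using (4) and Theorem 3(3) therefore takes polynomial space.

In general we use the census method of Hemachandra (1989). Consider the pairs $(x,\Box_i^J\psi)$ with $x\subseteq X$ and $\Box_i^J\psi$ a subformula of $\varphi_0$. Call such a pair *positive* if the right side of (4) holds. The number $K$ of positive pairs has polynomially many bits.

Whether $K\ge k$ is a NEXPTIME question: guess $k$ distinct pairs and a full acyclic skeleton witnessing each. Binary search thus finds $K$ with polynomially many oracle queries.

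A last query asks whether the following exponential-time procedure can accept. It guesses $K$ distinct pairs and verifies that they are positive. It then evaluates $\varphi_0$ over the states $S_x$ using (4), treating all other pairs as not positive, and accepts if $\varphi_0$ holds at $S_0$. Any verified guess is exactly the set of positive pairs, so the answer is correct.

#### Lower bounds

A formula $\varphi$ is satisfiable in $\mathbf S$ iff $\neg\Box_1\neg\varphi$ holds in $\mathbf S$ at the state whose bases and valuation are empty. This gives PSPACE-hardness for straight-line formulas.

Now take a language in $\mathrm P^{\mathrm{NEXPTIME}}$. It is decided by a polynomial-time machine with an oracle for succinct 3-colouring. The usual simulation of machines by circuits turns an input, in polynomial time, into a circuit that computes the machine's answer using constants, Boolean gates and oracle gates. By padding the queries, we give all oracle gates the same number $k$ of inputs.

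Build a universal circuit $G(w,u,v)$, with $w,u,v\in\{0,1\}^k$, that evaluates the circuit coded by $w$ on the initial segments of $u$ and $v$ of the appropriate length. On invalid codes it outputs 1. Duplicating vertices preserves both colourability and non-colourability. So $G(w,\cdot,\cdot)$ is colourable iff the oracle accepts $w$.

Construct $\mathsf{col}$ for this circuit as in the proof of Theorem 3, letting $\eta$ read $w$ from fresh atoms $o_1,\dots,o_k$. Updates do not change atoms, and the model built from a colouring allowed any valuation. Hence $\mathsf{col}$ holds in $\mathbf S$ at some state whose valuation encodes $w$ iff the oracle accepts $w$.

List the gates of the oracle circuit in topological order, with the output last, and give them new flags $d_1,\dots,d_M$. For a constant or Boolean gate $j$, let $\theta_j$ express its value in terms of earlier flags. For an oracle gate $j$ with input flags $c_1,\dots,c_k$, let
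$$\theta_j=[\rho_1;\dots;\rho_k]\neg\Box\neg\mathsf{col},\qquad\text{where}\qquad\rho_l=(?c_l\,;+o_l)\cup(?\neg c_l\,;+\neg o_l).$$

Suppose the base contains only tautologies and the input flags encode $w$. After $\rho_1;\dots;\rho_k$, the possible states are exactly those whose valuation encodes $w$. So $\theta_j$ holds iff the oracle accepts $w$.

Finally, let $\pi_j=(?\theta_j\,;{!d_j})\cup(?\neg\theta_j\,;{!\neg d_j})$. Starting from the empty state, the base contains only tautologies before each $\pi_j$, because tests do not change the state. By induction on $j$, the program $\pi_j$ stores the value of gate $j$ in $d_j$. The formula $[\pi_1;\dots;\pi_M]d_M$ belongs to $\mathcal L_{\mathsf{dyn}}$ and is computable in polynomial time. It holds in $\mathbf S$ at the empty state iff the machine accepts. ∎
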